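\documentclass[final,3p,times]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\E{\mathrm{E}}
\def\one{\mathbf{1}}
\def\cE{\mathcal{E}}

\begin{document}

\begin{frontmatter}

\title{Waiting time distributions of all classes in a linear accumulating priority queue with independent Markov additive inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the steady state waiting time transform of every class of infinitesimal customers (particles) in a stable single server queue with linearly accumulating priorities. The inputs are independent non-decreasing Markov additive processes with finitely many phases. The transform is a finite product of matrices, each computed from one first-passage problem. For L\'evy input the factors are scalars, and this settles a problem posed by Kella and Ravner, who treated the lowest class. With two classes we also allow the inputs to share a phase process and to jump together.
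\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider a server that receives several streams of work, each made up of infinitesimal particles. A waiting particle gains priority at a constant rate that depends on its class, and the server always works on a particle of maximal priority. This accumulating priority (AP) regime favours urgent work without starving the rest. For independent subordinator inputs, Kella and Ravner \cite{KR} found the Laplace-Stieltjes transform (LST) of the waiting time of the lowest class. A particle of that class overtakes nobody, so its waiting time is a first-passage time. A particle of a higher class also passes some of the work that it finds on arrival, and these classes were left in \cite{KR} as an open problem. This paper solves that problem, and does so for a wider family of inputs whose increments need not be independent.

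The regime is due to Kleinrock \cite{K1964}, who computed mean waiting times under Poisson arrivals. Stanford, Taylor and Ziedins \cite{STZ} introduced the maximum priority process and obtained recursions for the LSTs of all classes in the non-preemptive M/G/1 queue. Fajardo and Drekic \cite{FD} did the same under preemption. Their preemptive-resume model has the same work dynamics as ours when the input is compound Poisson. Later work covers several servers \cite{LS}, non-linear priorities that reduce to linear ones \cite{LSTZ}, delayed accumulation \cite{BS}, and a mapping of the two-class maximum priority process to a tandem fluid queue \cite{BDOST}. All of these papers assume Poisson arrivals. For general inputs the regime is known as largest weighted delay first, and Stolyar and Ramanan \cite{SR} found logarithmic tail asymptotics for it. Exact transforms under Markovian arrivals are known for static priorities, e.g.\ \cite{T}. We know of no such result for the AP regime.

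Our main result, Theorem~\ref{thm:main}, gives the LST for every class when the inputs are independent non-decreasing Markov additive processes with finitely many phases and total load below one. This includes subordinators, batch Markovian arrivals with general service times, phase-type renewal arrivals, and Markov modulated fluids whose peak rates may exceed the service rate. For subordinators the formula shows that every waiting time is distributed as a weighted sum of independent lowest class waiting times from smaller systems, with Bernoulli factors (Theorem~\ref{thm:levy}). The main theorem of \cite{KR} is the case of a single summand. For two classes, Theorem~\ref{thm:dep} replaces independence by the assumption that the inputs are jointly Markov additive.

The method is to follow the boundary between served and waiting work instead of a tagged particle. This boundary is a particle version of the maximum priority process of \cite{STZ}, and the work ahead of it corresponds to their accredited customers. We show that it defines a stopping point for the inputs, each read on its own clock. Multiparameter optional sampling, as in \cite{Ku}, then gives a balance equation of the type introduced in \cite{KW,AK}. We solve it using the first-passage matrices of the decelerated input of \cite{KR}. The next section collects the facts about these matrices that we need.

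\section{Technical preliminaries}\label{sec:prelim}

Let $\xi$ be an irreducible Markov chain on a finite set $\cE$ of phases, and let $Y$ be non-decreasing and right continuous with $Y(0)=0$. We call $(Y,\xi)$ a Markov additive subordinator (MAS) if, given the past up to time $s$, the pair $(Y(s+\cdot)-Y(s),\xi(s+\cdot))$ is distributed as $(Y,\xi)$ started in phase $\xi(s)$. Write $\delta_f$ for the unit row vector of phase $f$ and $\one$ for a column of ones. Then (see Chapter XI of \cite{A})
\begin{equation}\label{eq:K}
\E_f\big[e^{-\alpha Y(t)}\delta_{\xi(t)}\big]=\delta_f e^{tK(\alpha)},\qquad
K(\alpha)=Q-\alpha C-\int_{(0,\infty)}(1-e^{-\alpha x})\,\nu(dx)\ .
\end{equation}
Here $Q$ is the generator of $\xi$, $C\ge0$ is the diagonal matrix of drifts, and $\nu_{ff}$ is the L\'evy measure in phase $f$. For $f\ne g$ the measure $\nu_{fg}$, of mass at most $Q_{fg}$, is the intensity of jumps at transitions from $f$ to $g$. Assume that the mean rate $\rho_0=\lim Y(t)/t$ is below one. Then $\int x\,\nu(dx)$ is finite and $D=\{f:C_{ff}<1\}$ is not empty.

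Let $T_z=\inf\{t:t-Y(t)>z\}$, which has finite mean by Wald's identity. We use three results from \cite{DIKM} (Sections 1.2, 3, 5.2 and 8). First, for every $\beta\ge0$ there are an $\cE\times D$ matrix $\Pi$, whose rows in $D$ form the identity, and a $D\times D$ matrix $\Phi$ such that
\begin{equation}\label{eq:passage}
\E_f\big[e^{-\beta T_z};\xi(T_z)=g\big]=(\Pi e^{-z\Phi})_{fg},\qquad z\ge0\ .
\end{equation}
We call $(\Pi,\Phi)$ the passage pair at $\beta$. Second, for $\beta>0$ it satisfies
\begin{equation}\label{eq:pair}
\Pi\Phi+Q\Pi-C\Pi\Phi-\int\nu(dx)\,\Pi(I-e^{-x\Phi})=\beta\Pi\ ,
\end{equation}
and it can be computed from the zeros of $\det((\alpha-\beta)I+K(\alpha))$ in $\mathrm{Re}\,\alpha>0$ and their Jordan chains. Third, at $\beta=0$ the matrix $-\Phi$ is an irreducible generator. If $\kappa$ is its stationary row vector, extended by zeros to $\cE$, then the stationary workload $V$ and phase $\xi$ of a unit rate queue fed by $Y$ satisfy
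\begin{equation}\label{eq:PK}
\E\big[e^{-\alpha V}\delta_\xi\big]=(1-\rho_0)\,\alpha\,\kappa\,(\alpha I+K(\alpha))^{-1}\ .
\end{equation}

We also need to substitute a passage pair for $\alpha$, which is the technique of \cite{DIKM} in different notation. Let $\beta>0$. Since $T_z\ge z$, the eigenvalues of $\Phi$ have positive real parts. If $G$ is analytic on $\mathrm{Re}\,\alpha>0$ and its columns are indexed by $\cE$, put
\begin{equation*}
\langle G\rangle=\frac1{2\pi \mathrm{i}}\oint G(\alpha)\,\Pi\,(\alpha I-\Phi)^{-1}d\alpha\ ,
\end{equation*}
where the contour surrounds these eigenvalues within the half plane. Thus $\langle\alpha I\rangle=\Pi\Phi$ and $\langle e^{-\alpha x}I\rangle=\Pi e^{-x\Phi}$, and \eqref{eq:pair} says that $\langle(\alpha-\beta)I+K\rangle=0$. For a scalar analytic function $\chi$ we have $\langle\chi G\rangle=\langle G\rangle\chi(\Phi)$. Applying this to each coordinate of an analytic row vector $\mu$ gives
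\begin{equation}\label{eq:kill}
\langle G\rangle=0\quad\Longrightarrow\quad\langle\mu G\rangle=0\ .
\end{equation}

\section{Markov additive driven AP queue}\label{sec:model}

The server works at unit rate and starts empty. There are $N$ classes with AP rates $b_1>\cdots>b_N>0$, so class $N$ is the lowest. Class $i$ is fed by a MAS $(J_i,\xi_i)$ with phases $\cE_i$, exponent $K_i$, characteristics $Q_i,C_i,\nu_i$ and mean rate $\rho_i>0$, where $\rho=\sum_i\rho_i<1$. Until Section~\ref{sec:dep} these processes are independent. A matrix on $\cE_i$ acts on a product of phase sets through its Kronecker product with identities. For example, the total input $J=\sum_iJ_i$, with phase $\xi=(\xi_1,\ldots,\xi_N)$, is a MAS with exponent $\sum_iK_i$. From now on $\kappa$ refers to this MAS.

Label the particles of class $i$ by $y\ge0$, in order of arrival. Particle $y$ arrives at time $\tau_i(y)=\inf\{s:J_i(s)>y\}$, and
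\begin{equation}\label{eq:inverse}
J_i(\tau_i(y)-)\le y\le J_i(\tau_i(y))\ .
\end{equation}
If $S_i(t)$ is the amount of class $i$ work served by time $t$, then the next particle of this class has priority
\begin{equation*}
p_i(t)=b_i\big(t-\tau_i(S_i(t))\big)\ ,
\end{equation*}
which is negative if it has yet to arrive. We count idleness as a class $N+1$ with $b_{N+1}=0$ and $p_{N+1}\equiv0$, and set $M=\max_{i\le N+1}p_i$. An \emph{AP schedule} is a vector of non-decreasing functions $S_1,\ldots,S_{N+1}$ that vanish at zero and satisfy
\begin{equation}\label{eq:rule}
\sum_{i=1}^{N+1}S_i(t)=t,\qquad p_i(t)=M(t)\ \text{ for $dS_i$-a.e. $t$},\quad i\le N+1\ .
\end{equation}
Each $S_i$ is then Lipschitz, and $M$ is right continuous with only downward jumps. The following statement, proved in the appendix, shows that the model is well defined.

\begin{proposition}\label{prop:schedule}
Let $J_1,\ldots,J_N$ be unbounded non-decreasing right continuous functions that vanish at zero. On every interval $[0,t]$ there is exactly one AP schedule, and it is a measurable function of the input on $[0,t]$. Moreover, $S_i\le J_i$ for $i\le N$, and $S_{N+1}(t)=\sup_{u\le t}(u-J(u))$.
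\end{proposition}

Hence the workload $V=\sum_{i\le N}(J_i-S_i)$ vanishes at the passage times $T_z$ of the total input, and the schedule starts afresh there. Those of $T_0,T_1,T_2,\ldots$ at which $\xi$ equals a fixed phase in the support of $\kappa$ are regeneration epochs, with finite mean cycle length. All long run averages below therefore exist a.s.\ and equal the mean over a cycle divided by the mean cycle length. As in \cite{KR}, the steady state waiting time $W_k$ has the long run distribution of the waiting times of class $k$ particles. By \eqref{eq:rule}, for $\theta>0$,
\begin{equation*}
\rho_k\,\E e^{-\theta b_kW_k}=\lim_{T\to\infty}\frac1T\int_0^Te^{-\theta M(t)}\,dS_k(t)\ .
\end{equation*}

For $0\le m\le N$ let $L_m=\sum_{j>m}S_j$, the capacity not used by classes $1,\ldots,m$. Define a row vector on $\cE_1\times\cdots\times\cE_m$ (a scalar if $m=0$) by
\begin{equation}\label{eq:h}
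h_m=\lim_{T\to\infty}\frac1T\int_0^Te^{-\theta M(t)}\bigotimes_{i\le m}\delta_{\xi_i(t-M(t)/b_i)}\;dL_m(t)\ .
\end{equation}
The phase of class $i$ is read at the arrival time that corresponds to the current maximal priority. This time is non-negative $dL_m$-a.e., since $p_j(t)\le b_jt$. We have
\begin{equation}\label{eq:ends}
\rho_k\,\E e^{-\theta b_kW_k}=h_{k-1}\one-h_k\one,\qquad h_N=(1-\rho)\kappa\ .
\end{equation}
The first identity holds because $L_{k-1}-L_k=S_k$. For the second, the integral in \eqref{eq:h} equals $\int_0^{S_{N+1}(T)}\delta_{\xi(T_z)}dz$, and $S_{N+1}(T)/T\to1-\rho$. It remains to express $h_{k-1}$ in terms of $h_k$.

\subsection{A balance equation for the overtaking work}\label{sec:balance}

Fix $k\le N$, $m\in\{k-1,k\}$ and $\theta>0$. Put $\beta=b_k\theta$ and $a_i=(1-b_k/b_i)^+$ for $i\le N$. A massless particle of rate $b_k$ that arrives at time $s$ leaves at the first time $t$ with $M(t)\le b_k(t-s)$. It has thus left by time $t$ exactly when $s\le F(t)$, where
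\begin{equation*}
F(t)=\sup_{u\le t}\big(u-M(u)/b_k\big)\in[0,t]\ .
\end{equation*}
As $F$ may jump, we work with its completed graph $\Gamma=\{(s,t):F(t-)\le s\le F(t)\}$, where $F(0-)=0$. For every $r\ge0$ there is one point $(s_r,t_r)\in\Gamma$ with $s_r+t_r=r$, and both coordinates are non-decreasing and 1-Lipschitz in $r$. Define
\begin{equation*}
X_i(r)=a_it_r+(1-a_i)s_r,\qquad Z(r)=\sum_{i\le m}\big[J_i(X_i(r))-S_i(t_r)\big]\ .
\end{equation*}
Since $(1-a_i)b_i\le b_k$, with equality for $i\le k$, we have
\begin{equation}\label{eq:X1}
b_i(t_r-X_i(r))\le b_k(t_r-s_r),\quad\text{with equality for $i\le k$}\ .
\end{equation}
For the same reason, and because $M\ge0$ and $F(t_r-)\le s_r$,
\begin{equation}\label{eq:X2}
u-M(u)/b_i\le a_iu+(1-a_i)\big(u-M(u)/b_k\big)\le X_i(r),\qquad u<t_r,\ i\le N\ .
\end{equation}
One may think of $Z(r)$ as the unserved work of classes $1,\ldots,m$ that is ahead, at time $t_r$, of a rate $b_k$ particle that arrived at time $s_r$.

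\begin{lemma}\label{lem:Z}
For all inputs as in Proposition~\ref{prop:schedule}:
\begin{itemize}
\item[(a)] $Z(r)\ge0$ for all $r$;
\item[(b)] $Z(r)=0$ for $ds_r$-a.e.\ $r$;
\item[(c)] $Z(r)=0$ and $b_k(t_r-s_r)=M(t_r)$ for $dL_m(t_r)$-a.e.\ $r$.
\end{itemize}
\end{lemma}
\begin{proof}
For $dS_i$-a.e.\ $u<t_r$ we have $\tau_i(S_i(u))=u-M(u)/b_i\le X_i(r)$ by \eqref{eq:X2}, and so $S_i(u)\le J_i(X_i(r))$ by \eqref{eq:inverse}. As $S_i$ is continuous, $S_i(t_r)\le J_i(X_i(r))$. This proves (a).

Suppose that $M(t_r)\le b_k(t_r-s_r)$. For $i\le k$, \eqref{eq:X1} gives $\tau_i(S_i(t_r))\ge X_i(r)$, whence $S_i(t_r)\ge J_i(X_i(r)-)$. In this case $Z(r)=0$, unless $X_i(r)$ is a jump time of $J_i$ for some $i\le m$.

For all but countably many values $s$ taken by $s_r$, the only point of $\Gamma$ with first coordinate $s$ has $t=\inf\{u:u-M(u)/b_k\ge s\}$. There $M(t)\le b_k(t-s)$, by right continuity. Since $a_i<1$, $X_i$ is strictly increasing as a function of $s$, so it is a jump time of $J_i$ for only countably many $s$. This proves (b).

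For (c), fix $j>m$ and consider the times $t$ with $p_j(t)=M(t)$, which carry $dS_j$. For such $t$ and all $u\le t$,
\begin{equation*}
M(t)-M(u)\le p_j(t)-p_j(u)\le b_j(t-u)\ .
\end{equation*}
As $b_j\le b_k$, this gives $F(t)=t-M(t)/b_k$. Apart from the countably many jump times of $F$, the point $(s,t)\in\Gamma$ therefore has $b_k(t-s)=M(t)$, and $X_i=t-M(t)/b_i$ for $i\le m$. As $b_j<b_i$, the same inequality shows that $t-M(t)/b_i$ is strictly increasing over the times considered. It is thus a jump time of $J_i$ for only countably many of them, and countable sets are $dS_j$-null.
\end{proof}

The next lemma says that reaching $(s_r,t_r)$ reveals nothing about input $i$ beyond time $X_i(r)$, although this time may be much earlier than $t_r$.

\begin{lemma}\label{lem:stop}
Suppose that $x_i>X_i(r)$ for all $i\le N$, and let $J_i'$ be inputs with $J_i'=J_i$ on $[0,x_i]$. Then both systems have the same schedule on $[0,t_r]$ and the same curve $(s_\cdot,t_\cdot)$ on $[0,r]$.
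\end{lemma}
\begin{proof}
Let $p_i'$ and $M'$ be computed from the new input and the old schedule $S$. Since $\tau_i'\wedge x_i=\tau_i\wedge x_i$, for every $u$ either $p_i'(u)=p_i(u)$ or both are at most $b_i(u-x_i)$. For $u<t_r$ this bound is strictly below $M(u)$, by \eqref{eq:X2}. So $M'(u)=M(u)$, with the same maximising indices. Thus $S$ is an AP schedule for the new input on $[0,t_r]$, and by Proposition~\ref{prop:schedule} it is the only one. In particular $F'=F$ on $[0,t_r)$.

It remains to check that $F'(t_r)\ge s_r$. This is clear if $s_r=F(t_r-)$. Otherwise the supremum defining $F(t_r)$ is attained at $t_r$, so $M(t_r)\le b_k(t_r-s_r)$. By \eqref{eq:X1} every altered $p_i'(t_r)$ obeys the same bound. Hence so does $M'(t_r)$, as required.
\end{proof}

For $\alpha>0$ and $x\in[0,\infty)^N$ define the row vector
\begin{equation*}
\Xi(x)=\bigotimes_{i\le m}\Big(e^{-\alpha J_i(x_i)}\,\delta_{\xi_i(x_i)}\,e^{-x_iK_i(\alpha)}\Big)\ .
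\end{equation*}
Let $X=(X_1,\ldots,X_N)$, and let $\mathcal G_r$ be generated by the paths on $[0,r]$ of $s_\cdot$, $t_\cdot$, $S(t_\cdot)$ and all $J_i(X_i(\cdot))$, $\xi_i(X_i(\cdot))$.

\begin{lemma}\label{lem:mart}
$\Xi(X(r))$, $r\ge0$, is a $\mathcal G_r$-martingale that is bounded on bounded intervals.
\end{lemma}
\begin{proof}
Boundedness holds because $X_i(r)\le r$. Let $\mathcal F_x$ be generated by the paths of $(J_i,\xi_i)$ on $[0,x_i]$, $i\le N$. By \eqref{eq:K} and independence,
\begin{equation}\label{eq:multi}
\E[\Xi(x^*)\mid\mathcal F_x]=\Xi(x),\qquad x\le x^*\ .
\end{equation}
Take $r\le r'\le r^*$ and a bounded $\mathcal G_r$-measurable $\zeta$, and let all coordinates of $x^*$ equal $r^*+1$. Let $X_i^n$ be the smallest multiple of $2^{-n}$ strictly above $X_i(r')$. By Lemma~\ref{lem:stop}, the variable $\zeta1_{\{X^n=x\}}$ is unchanged when each $(J_i,\xi_i)$ is altered after time $x_i$. It is therefore $\mathcal F_x$-measurable. Summing over the finitely many values of $X^n$ and using \eqref{eq:multi} gives $\E\zeta\,\Xi(X^n)=\E\zeta\,\Xi(x^*)$. By right continuity and bounded convergence, $\E\zeta\,\Xi(X(r'))=\E\zeta\,\Xi(x^*)$, and the right side does not depend on $r'$.
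\end{proof}

Now consider
\begin{equation*}
U(r)=e^{-\alpha Z(r)-\beta(t_r-s_r)}\bigotimes_{i\le m}\delta_{\xi_i(X_i(r))}\ ,
\end{equation*}
whose entries lie in $[0,1]$ by Lemma~\ref{lem:Z}(a). As $\sum_{i\le m}S_i(t)=t-L_m(t)$, we have $U=\Xi(X)H$ with
\begin{equation*}
H(r)=e^{\alpha(t_r-L_m(t_r))-\beta(t_r-s_r)}\exp\Big(\sum_{i\le m}X_i(r)K_i(\alpha)\Big)\ .
\end{equation*}
The process $H$ is adapted and locally Lipschitz, with deterministic constants. By Lemma~\ref{lem:mart} and Fubini's theorem, $\E U(r)-\E U(0)=\E\int_0^r\Xi(X)\,dH$. The $K_i(\alpha)$ act on different Kronecker factors and so commute. Writing
\begin{equation*}
\Psi(\alpha)=(\alpha-\beta)I+\sum_{i<k}a_iK_i(\alpha)
\end{equation*}
and recalling that $a_k=0$, we obtain
\begin{equation*}
\E U(r)-\E U(0)=\Big(\E\int_0^rU\,dt_\cdot\Big)\Psi(\alpha)
+\Big(\E\int_0^rU\,ds_\cdot\Big)\Big(\beta I+\sum_{i\le m}(1-a_i)K_i(\alpha)\Big)
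-\alpha\,\E\int_0^rU\,dL_m(t_\cdot)\ .
\end{equation*}

Multiply by $2/r$ and let $r\to\infty$. The left side vanishes. At each regeneration epoch $T$ the curve passes through $(T,T)$ and starts afresh. So $t_r\sim r/2$, and the three normalised integrals converge boundedly to their cycle averages. The first limit, $\mu(\alpha)$, is the Laplace transform of a vector of finite measures on $[0,\infty)$. By Lemma~\ref{lem:Z}(b), the second is a vector $w_m\ge0$ that does not depend on $\alpha$, and its versions for the two values of $m$ are related by
\begin{equation}\label{eq:marginal}
w_{k-1}=w_k(I\otimes\one)\ .
\end{equation}
By Lemma~\ref{lem:Z}(c) and \eqref{eq:X1}, the third is $h_m$. We arrive at the balance equation
\begin{equation}\label{eq:balance}
\big(\mu(\alpha)-w_m\big)\Psi(\alpha)+w_m\Big(\alpha I+\sum_{i\le m}K_i(\alpha)\Big)=\alpha h_m\ ,
\end{equation}
which extends analytically to $\mathrm{Re}\,\alpha>0$. Classes below $k$ enter it only through the unknown vectors.

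\subsection{Waiting times with L\'evy input}\label{sec:levy}

Suppose first that every input has one phase, so that $-K_i(\alpha)=\eta_i(\alpha)=-\log\E e^{-\alpha J_i(1)}$. Let
\begin{equation*}
\sigma_k=\sum_{i\le k}\rho_i,\qquad
\varphi_k(\alpha)=\alpha-\sum_{i\le k}\eta_i(\alpha),\qquad
\psi_k(\alpha)=\alpha-\sum_{i<k}\Big(1-\frac{b_k}{b_i}\Big)\eta_i(\alpha)\ .
\end{equation*}
Both functions are convex, vanish at zero and are at least $(1-\rho)\alpha$. At $\alpha_k=\psi_k^{-1}(b_k\theta)$ the first term of \eqref{eq:balance} disappears, leaving $w_m\varphi_m(\alpha_k)=\alpha_kh_m$ for $m=k-1,k$. Here $w_{k-1}=w_k$, so
\begin{equation*}
h_{k-1}=h_k\,\frac{\varphi_{k-1}(\alpha_k)}{\varphi_k(\alpha_k)}=h_k\Big(1+\frac{\eta_k(\alpha_k)}{\varphi_k(\alpha_k)}\Big)\ .
\end{equation*}
Together with \eqref{eq:ends} this yields \eqref{eq:levy} below.

The factors have a probabilistic meaning. Let $W_j^\circ$ be the waiting time of class $j$ after classes $j+1,\ldots,N$ are removed from the system. Formula \eqref{eq:levy} for that system reads $\E e^{-\theta b_jW_j^\circ}=(1-\sigma_j)\eta_j(\alpha_j)/(\rho_j\varphi_j(\alpha_j))$. With $q_j=\rho_j/(1-\sigma_{j-1})$ it follows that
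\begin{equation*}
(1-q_j)\frac{\varphi_{j-1}(\alpha_j)}{\varphi_j(\alpha_j)}=1-q_j+q_j\,\E e^{-\theta b_jW_j^\circ}\ .
\end{equation*}
Since $1-\rho=(1-\sigma_k)\prod_{j>k}(1-q_j)$, we have proved the following answer to the question of \cite{KR}.

\begin{theorem}\label{thm:levy}
Let the inputs be independent subordinators with $\rho<1$. For every class $k$ and every $\theta>0$,
\begin{equation}\label{eq:levy}
\E e^{-\theta b_kW_k}=\frac{1-\rho}{\rho_k}\cdot\frac{\eta_k(\alpha_k)}{\varphi_k(\alpha_k)}\prod_{j=k+1}^N\frac{\varphi_{j-1}(\alpha_j)}{\varphi_j(\alpha_j)},\qquad\alpha_j=\psi_j^{-1}(b_j\theta)\ .
\end{equation}
Equivalently,
\begin{equation*}
W_k\ \overset{d}{=}\ W_k^\circ+\sum_{j=k+1}^N\frac{b_j}{b_k}\,\varepsilon_jW_j^\circ\ ,
\end{equation*}
where $\varepsilon_j$ is Bernoulli with mean $q_j$ and all variables on the right are independent.
\end{theorem}

For $k=N$ the product is empty and \eqref{eq:levy} is the main theorem of \cite{KR}. The other classes can be checked against work conservation. Suppose that $v_j=\sum_{i\le j}\int x^2\nu_i(dx)$ is finite for all $j$. Differentiation gives $\psi_j'(0)\,\E W_j^\circ=v_j/(2(1-\sigma_j))+(v_j-v_{j-1})/(2\rho_j)$, and then
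\begin{equation*}
\sum_k\rho_k\E W_k=\sum_jq_j\psi_j'(0)\,\E W_j^\circ
=\sum_j\Big(\frac{v_j}{2(1-\sigma_j)}-\frac{v_{j-1}}{2(1-\sigma_{j-1})}\Big)=\frac{v_N}{2(1-\rho)}\ .
\end{equation*}
This is the mean workload, as Little's law requires.

\subsection{Waiting times with Markov additive input}\label{sec:map}

We return to general independent inputs. The decelerated input $\sum_{i<k}J_i(a_it)$, with phase $(\xi_i(a_it))_{i<k}$, is a MAS with exponent $\sum_{i<k}a_iK_i$ and mean rate below one. Let $D_k\subset\cE_1\times\cdots\times\cE_{k-1}$ be the set of its phases with drift below one, and let $(\Pi_k,\Phi_k)$ be its passage pair at $\beta=b_k\theta$. For $k=1$ there is a single phase, $\Pi_1=1$ and $\Phi_1=b_1\theta$. Define square matrices on $D_k$ and on $D_k\times\cE_k$ by
\begin{align*}
A_k&=\Phi_k+\sum_{i<k}\Big[Q_i\Pi_k-C_i\Pi_k\Phi_k-\int\nu_i(dx)\,\Pi_k(I-e^{-x\Phi_k})\Big]_{D_k}\ ,\\
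B_k&=A_k\otimes I+I\otimes Q_k-\Phi_k\otimes C_k-\int(I-e^{-x\Phi_k})\otimes\nu_k(dx)\ ,
\end{align*}
where $[\,\cdot\,]_{D_k}$ keeps the rows in $D_k$. They are the counterparts of $\varphi_{k-1}(\alpha_k)$ and $\varphi_k(\alpha_k)$. The proof of the next lemma is deferred to the appendix.

\begin{lemma}\label{lem:inv}
$B_k$ is invertible for all large $\theta$, and the values $\theta>0$ at which it is singular are isolated.
\end{lemma}

We first locate the supports of $w_m$ and $h_m$. Divide \eqref{eq:balance} by $\alpha$ and let $\alpha\to\infty$. As $K_i(\alpha)/\alpha\to-C_i$,
\begin{equation*}
\mu(\infty)\Big(I-\sum_{i<k}a_iC_i\Big)=h_m+w_m\sum_{i\le m}(1-a_i)C_i\ .
\end{equation*}
Take a phase whose first $k-1$ coordinates do not form an element of $D_k$. There the left side is non-positive. The coefficient of $w_m$ is positive, because some class $i<k$ has positive drift and $a_i<1$. Hence $w_m$ and $h_m$ both vanish at this phase, and we may regard them as vectors on $D_k$ if $m=k-1$, and on $D_k\times\cE_k$ if $m=k$.

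Now apply $\langle\cdot\rangle$ to \eqref{eq:balance}, using the pair $(\Pi_k,\Phi_k)$ if $m=k-1$ and the pair $(\Pi_k\otimes I,\Phi_k\otimes I)$ if $m=k$. In both cases $\langle\Psi\rangle=0$ by \eqref{eq:pair}, so the first term vanishes by \eqref{eq:kill}. The relevant rows of $\langle\alpha I+\sum_{i\le m}K_i\rangle$ form $A_k$ and $B_k$, respectively. Thus
\begin{equation*}
w_{k-1}A_k=h_{k-1}\Phi_k,\qquad w_kB_k=h_k(\Phi_k\otimes I)\ .
\end{equation*}
If $B_k$ is invertible, these equations and \eqref{eq:marginal} give $h_{k-1}=h_kR_k$, where
\begin{equation}\label{eq:R}
R_k=(\Phi_k\otimes I)\,B_k^{-1}\big((A_k\Phi_k^{-1})\otimes\one\big)\ .
\end{equation}
We pad $R_k$ with zeros so that its rows are indexed by $\cE_1\times\cdots\times\cE_k$ and its columns by $\cE_1\times\cdots\times\cE_{k-1}$. Iterating from $h_N$ and using \eqref{eq:ends}, we obtain our main result.

\begin{theorem}\label{thm:main}
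Let the inputs be independent Markov additive subordinators with finite irreducible phase processes and $\rho<1$, and let $b_1>\cdots>b_N>0$. For every class $k$,
\begin{equation*}
\E e^{-\theta b_kW_k}=\frac{1-\rho}{\rho_k}\;\kappa\,R_NR_{N-1}\cdots R_{k+1}\,(R_k\one-\one)\ ,
\end{equation*}
with $R_j=R_j(\theta)$ given by \eqref{eq:R}. This holds for all $\theta>0$ except the isolated values at which one of $B_k,\ldots,B_N$ is singular, where the LST is determined by continuity.
\end{theorem}

The formula contains no unknown constants, and it needs no condition on the drifts or on moments beyond the first. Each $R_j$ depends only on classes $1,\ldots,j$, so the same $N$ matrices serve for all classes.

\subsection{Two dependent classes}\label{sec:dep}

Let $N=2$, and let $(J_1,J_2,\xi)$ be Markov additive with non-decreasing components and one finite irreducible phase process $\xi$. Its exponent is
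\begin{equation*}
K(\alpha_1,\alpha_2)=Q-\alpha_1C_1-\alpha_2C_2-\int(1-e^{-\alpha_1x_1-\alpha_2x_2})\,\nu(dx_1,dx_2)\ .
\end{equation*}
Proposition~\ref{prop:schedule} and Lemmas \ref{lem:Z} and \ref{lem:stop} are pathwise, and regeneration uses only that the inputs start afresh given the phase. Define $h_0$ and $h_1$ by \eqref{eq:h} with $\xi_1=\xi$.

For $k=1$ both coordinates of $X$ equal $s_r$. The proof of Lemma~\ref{lem:mart} then uses \eqref{eq:multi} only for vectors with equal coordinates, where it holds without independence. So \eqref{eq:marginal} and \eqref{eq:balance} remain valid for $k=1$, and at $\alpha=\beta=b_1\theta$ they give
\begin{equation}\label{eq:dep0}
h_0=\beta\,h_1\big(\beta I+K(\beta,0)\big)^{-1}\one\ .
\end{equation}
The inverse exists outside isolated values of $\theta$, by Lemma~\ref{lem:inv} for the single MAS $(J_1,\xi)$.

To find $h_1$ we use the first-passage description of the lowest class from \cite{KR}, keeping track of the phase. Put $a=1-b_2/b_1$, and let $(\Pi,\Phi)$ be the passage pair at $b_2\theta$ of $(J_1(at),\xi(at))$, with $D$ its set of phases with drift below one. Suppose that particle $y$ of class 2 arrives at time $s$ and is served at time $t$. The work ahead of it on arrival is $v=y-S_2(s)+J_1(s)-S_1(s)$. Apply Lemma~\ref{lem:Z} with $k=2$ and $m=1$. For a.e.\ $y$ it gives $F(t)=s$ and
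\begin{equation*}
S_1(u)\le J_1(s+a(u-s)),\qquad s\le u\le t\ ,
\end{equation*}
with equality at $u=t$. Also $S_2(u)<y$ for $u<t$, and the server does not idle on $(s,t)$. Therefore $t-s$ is the first $x\ge0$ at which $x-[J_1(s+ax)-J_1(s)]$ reaches $v$. The contribution of this particle to \eqref{eq:h} is $e^{-b_2\theta(t-s)}\delta_{\xi(s+a(t-s))}$. By the strong Markov property at $s=\tau_2(y)$ and \eqref{eq:passage}, its conditional mean is
\begin{equation}\label{eq:cond}
\delta_{\xi(s)}\Pi e^{-v\Phi}=\big\langle e^{-\alpha v}\delta_{\xi(s)}\big\rangle\ .
\end{equation}
Here we used that $v$ is a.s.\ reached and exceeded at the same time. For $v>0$ this follows from the continuity of \eqref{eq:passage} in $z$. Almost every particle with $v=0$ arrives through the drift, at a time when $V$ and its derivative are zero. The total drift is then at most one, so $\xi(s)\in D$ and level zero is exceeded at once.

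A particle that arrives through the drift has $v=V(s)$. One in position $z\in(0,x_2)$ of a jump $(x_1,x_2)$ has $v=V(s-)+x_1+z$. By the compensation formula, the integral of $e^{-\alpha v}\delta_{\xi(s)}$ over class 2 particles grows at the long run rate
\begin{equation*}
\E\big[e^{-\alpha V}\delta_\xi\big]\Big(C_2+\int e^{-\alpha x_1}\frac{1-e^{-\alpha x_2}}{\alpha}\,\nu(dx_1,dx_2)\Big)
=\E\big[e^{-\alpha V}\delta_\xi\big]\frac{K(\alpha,0)-K(\alpha,\alpha)}{\alpha}\ .
\end{equation*}
Idleness contributes $(1-\rho)\kappa$ to $h_1$, and $\langle\kappa\rangle=\kappa$ because $\kappa$ is supported in $D$. Adding the two parts and using \eqref{eq:PK} and \eqref{eq:cond} gives $h_1=\langle\gamma\rangle$, extended by zeros outside $D$, where
\begin{equation*}
\gamma(\alpha)=(1-\rho)\,\kappa\,\big(\alpha I+K(\alpha,\alpha)\big)^{-1}\big(\alpha I+K(\alpha,0)\big)\ .
\end{equation*}
Being a Laplace transform, $\gamma$ has only removable singularities in $\mathrm{Re}\,\alpha>0$. Combining this with \eqref{eq:dep0} proves the following.

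\begin{theorem}\label{thm:dep}
Let $N=2$ and let the inputs be jointly Markov additive as above, with $\rho<1$. For $\theta>0$ and $\beta=b_1\theta$,
\begin{align*}
\rho_2\,\E e^{-\theta b_2W_2}&=\langle\gamma\rangle\one-(1-\rho)\ ,\\
\rho_1\,\E e^{-\theta b_1W_1}&=-\langle\gamma\rangle\big(\beta I+K(\beta,0)\big)^{-1}K(\beta,0)\one\ .
\end{align*}
The second identity holds outside the isolated values of $\theta$ at which the inverse does not exist.
\end{theorem}

\section{Concluding remarks}\label{sec:conclusion}

For independent Markov additive inputs, the waiting time distribution of every class is determined by $\kappa$ and the passage pairs of the decelerated inputs. We never had to describe the lower class work that a given particle overtakes. It enters the balance equation through the single vector $h_k$, which is known from the previous step.

Our results do not cover three or more dependent classes. There the decelerated input reads a common environment on several clocks and is in general not Markov additive. We have also not treated non-linear accumulation, or non-preemptive service of customers of positive size.

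\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:schedule}]
\emph{Existence.} For $\epsilon>0$ construct $S^\epsilon$ by giving the whole interval $[n\epsilon,(n+1)\epsilon)$ to the largest index that maximises $p_i^\epsilon(n\epsilon)$, the priority computed from $S^\epsilon$. These functions are 1-Lipschitz, so along some sequence $\epsilon\to0$ they converge locally uniformly to a limit $S$ with $\sum_iS_i(t)=t$.

Suppose that $p_i(t)<p_j(t)$, and that either $i=N+1$ or $\tau_i$ is continuous at $S_i(t)$. As $(u,\epsilon)\to(t,0)$ along the sequence, $p_i^\epsilon(u)\to p_i(t)$. Also $\liminf p_j^\epsilon(u)\ge p_j(t)$, since the functions $\tau_1,\ldots,\tau_N$ are upper semicontinuous. So $i$ is not selected near $t$ for small $\epsilon$, and $S_i$ is constant near $t$. The times at which $S_i(t)$ is one of the countably many discontinuities of $\tau_i$ form a $dS_i$-null set. Hence \eqref{eq:rule} holds.

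\emph{Uniqueness.} Let $S$ and $S'$ be AP schedules, and let $\Delta=\sum_i(S_i-S_i')^+=\sum_i(S_i'-S_i)^+$. At a.e.\ $t$ with $\dot\Delta(t)>0$ there are indices $i\ne j$ with $S_i>S_i'$, $\dot S_i>0$ and $S_j'>S_j$, $\dot S_j'>0$. By \eqref{eq:rule} and monotonicity, at a.e.\ such $t$,
\begin{equation*}
p_i'\ge p_i\ge p_j\ge p_j'\ge p_i'\ ,
\end{equation*}
so all four are equal. If $i\le N$, then $p_i=p_i'$ and $S_i\neq S_i'$ imply that $\tau_i(S_i(t))$ is a jump time of $J_i$. The same applies to $j$. Thus $b_i(t-u)=b_j(t-u')$ for some $u,u'$ in a fixed countable set. Since $b_i\ne b_j$, only countably many $t$ qualify. So $\dot\Delta\le0$ a.e., and $\Delta\equiv0$.

Uniqueness implies that the whole family $S^\epsilon$ converges. The choice made at time $n\epsilon$ depends only on the positive parts of the priorities, and hence only on the input up to that time. This gives the measurability claim.

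Finally, for $i\le N$ we have $p_i\ge0$ $dS_i$-a.e. By \eqref{eq:inverse}, $S_i\le J_i$ holds $dS_i$-a.e., and hence everywhere, as $S_i$ is continuous and $J_i$ is non-decreasing. If $M(t)=0$, then $S_i(t)\ge J_i(t-)$ for all $i\le N$. So $V(t)=J(t)-t+S_{N+1}(t)$ is non-negative and vanishes $dS_{N+1}$-a.e. Skorokhod's reflection lemma now identifies $S_{N+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Write $\Pi=\Pi_k\otimes I$, $\Phi=\Phi_k\otimes I$ and $D=D_k\times\cE_k$, and let $Q,C,\nu$ be the characteristics of $\sum_{i\le k}K_i$. With diagonal matrices restricted to $D$,
\begin{equation}\label{eq:B}
B_k=(I-C)\Phi+\Big[Q\Pi-\int\nu(dx)\,\Pi(I-e^{-x\Phi})\Big]_D\ .
\end{equation}
In the maximal row sum norm, $\|\Pi\|\le1$ and $\|I-e^{-x\Phi}\|\le\min(2,x\|\Phi\|)$. By dominated convergence the bracket is $O(\omega(\|\Phi\|))$, for a non-decreasing function $\omega$ that does not depend on $\beta$ and satisfies $\omega(z)=o(z)$ as $z\to\infty$. In the same way, the rows in $D$ of $\langle\Psi\rangle=0$ give
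\begin{equation*}
\Big(I-\sum_{i<k}a_iC_i\Big)\Phi=\beta I+O\big(\omega(\|\Phi\|)\big)\ .
\end{equation*}
The diagonal matrix on the left is positive on $D$. As $\beta\to\infty$, this forces $\|\Phi\|\to\infty$, then $\|\Phi\|=O(\beta)$, and then $\Phi/\beta\to(I-\sum_{i<k}a_iC_i)^{-1}$. By \eqref{eq:B}, for all large $\beta$ every row $f$ of $B_k$ with $C_{ff}\ne1$ is strictly diagonally dominant.

Fix such a $\beta$, and suppose that $B_kv=0$ for a real vector $v\ne0$. Scale $v$ so that $\max_f|v_f|=1$ and the set $D^*=\{f\in D:v_f=1\}$ is not empty. By diagonal dominance, $C_{ff}=1$ on $D^*$. Put $G(x,g)=(\Pi e^{-x\Phi}v)_g$. Then $|G(x,g)|\le\E_ge^{-\beta T_x}$, where $T_x$ is the passage time of the decelerated input. This time is positive unless $x=0$ and $g\in D$. Hence $G\le1$, with equality only if $x=0$ and $g\in D^*$. For $f\in D^*$, row $f$ of $B_kv=0$ reads
\begin{equation*}
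\sum_{g\ne f}\big(Q_{fg}-\nu_{fg}(0,\infty)\big)\big(G(0,g)-1\big)+\sum_g\int\big(G(x,g)-1\big)\,\nu_{fg}(dx)=0\ .
\end{equation*}
Every term is non-positive, so every term is zero. Therefore $Q_{fg}>0$ implies $g\in D^*$. By irreducibility $D^*$ contains all phases. Then $C=I$, which contradicts $\rho<1$. So $B_k$ is invertible for large $\beta$.

By \eqref{eq:passage}, $\Pi e^{-z\Phi}$ is a Laplace transform in $\beta$, bounded in norm by $e^{-z\,\mathrm{Re}\,\beta}$. Consequently $\Pi$ and $\Phi^{-1}=\int_0^\infty e^{-z\Phi}dz$ are real analytic in $\beta>0$, and so are $\Phi$ and
\begin{equation*}
\int\nu(dx)\,\Pi(I-e^{-x\Phi})=\Big(\int_0^\infty\nu(z,\infty)\,\Pi e^{-z\Phi}dz\Big)\Phi\ .
\end{equation*}
Thus $\det B_k$ is real analytic and not identically zero, and its zeros are isolated.
\end{proof}

\end{document}
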